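# A Short Proof of Consistency for Sequential Sampling and Estimation of Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A graph signal with unknown bandwidth, energy and noise level can be sampled sequentially, by fitting a Gaussian model to the data and then observing the vertex of largest posterior variance. Lin, Xu, Feng and Hu showed that the resulting posterior is consistent under two conditions: the fitted hyperparameters maximize the marginal likelihood, and the trace of the fitted prior precision, divided by the fitted noise precision, grows sublinearly in the sample size. In this paper, their theorem is given a short elementary proof. A two-sided bound on the posterior variances shows that all vertices are sampled with the same limiting frequency. The limits of the posterior mean and covariance then follow from their explicit formulas. The Gaussian noise model and the trace condition are kept, while maximization of the marginal likelihood is relaxed to stationarity in the noise precision. Under these conditions, we obtain almost sure consistency and recover the exponential concentration in the original proof with a larger exponent.

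**Keywords:** graph signal; uncertainty sampling; empirical Bayes; posterior consistency

## 1. Introduction

Data collected on a network can be modeled as a signal on the vertices of a graph [1]. When observations are costly, one has to decide which vertices to observe. Standard designs assume that the bandwidth [2] or the prior distribution [3] of the signal is known.

Lin et al. [4,5] proposed to learn the model during sampling. Their algorithm alternates between maximum marginal likelihood (MML) estimation of hyperparameters, computed by expectation maximization (EM), and uncertainty sampling. The main theorem of [5], Theorem 2 there, states that the signal posterior is consistent if the hyperparameters are MML estimates satisfying a trace condition.

Both halves of the algorithm have a long history. Wynn [6] proved that repeatedly observing a point of maximum variance yields a D-optimal design in the limit. Pronzato [7] and Freise et al. [8] treated versions with estimated parameters. Petrone et al. [9] gave general conditions for the consistency of empirical Bayes posteriors.

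The proof in [5], the only earlier one known to us, adapts [7] and [9]. It first shows by contradiction that every vertex keeps a positive sampling ratio, using order statistics, pseudo-inverses, a constrained quadratic program and a harmonic-series recursion. It then writes the posterior as a quotient of integrated likelihood ratios, and bounds the numerator and denominator through Kullback–Leibler divergences.

In this paper, we show that none of this machinery is needed. Uncertainty sampling never selects a vertex whose sample count exceeds the average count by more than the very quantity that the trace condition controls. Under that condition, the sampling ratios therefore converge to $1/N$, where $N$ is the number of vertices, and the posterior mean converges to the true signal. If the marginal likelihood is also stationary in the noise precision, as it is at an MML estimate, the posterior covariance vanishes. Since the posterior is Gaussian, this is the theorem.

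The individual tools are classical. Bounding a posterior variance by the number of observations at or near a point is common in Gaussian process regression [10]. Bounding a count at the times when it increases is familiar from bandit problems [11]. The stationarity equation is the noise re-estimation formula of MacKay [12], which also appears as the EM update in [4,5]. Our contribution is to combine them into a direct proof. No lemma of [5] is used, and the only limit theorem quoted is a textbook strong law of large numbers.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 concludes. The two proofs are in Appendices A and B.

Vectors and matrices are written in bold. We write $\mathbf e_i$ for the $i$-th unit vector, $\mathbf I$ for the $N\times N$ identity matrix and $\|\cdot\|$ for the Euclidean norm. All limits are taken as $t\to\infty$ with the graph fixed.

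## 2. System Model

### 2.1. Signal Prior

Let $\mathbf L$ be the Laplacian of a weighted undirected graph on $\mathcal V=\{1,\dots,N\}$, and fix $n>0$. As in [5], a signal $\mathbf f\in\mathbb R^N$ is given the prior

$$
p(\mathbf f;\alpha,\gamma)=\mathcal N\big(\mathbf f\,\big|\,\mathbf 0,(\alpha\mathbf I+\gamma\mathbf L^{2n})^{-1}\big),\qquad \alpha>0,\ \gamma\ge 0. \tag{1}
$$

The only property of the precision matrix that we use is positive definiteness.

### 2.2. Observation Model

Fix any true signal $\mathbf f^*\in\mathbb R^N$ and true noise precision $\beta^*>0$. At step $t$, a vertex $s_t$ is chosen and

$$
y_t=f^*_{s_t}+w_t,\qquad w_t\sim\mathcal N(0,1/\beta^*), \tag{2}
$$

is observed. The noise $w_t$ is independent of $(s_1,\dots,s_t,w_1,\dots,w_{t-1})$.

The first $t$ observations are stacked as $\mathbf y=\boldsymbol\Psi\mathbf f^*+\mathbf w$, where $\boldsymbol\Psi$ has rows $\mathbf e_{s_1}^T,\dots,\mathbf e_{s_t}^T$ and the dependence on $t$ is suppressed. If vertex $i$ has been sampled $m_{i,t}$ times by step $t$, then

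$$
\mathbf M_t:=\boldsymbol\Psi^T\boldsymbol\Psi=\operatorname{diag}(m_{1,t},\dots,m_{N,t}),\qquad \sum_{i\in\mathcal V}m_{i,t}=t. \tag{3}
$$

## 3. Algorithm

### 3.1. Hyperparameter and Signal Estimation

After step $t$, the algorithm computes estimates $\alpha_t>0$, $\gamma_t\ge0$ and $\beta_t>0$, which carry primes in [5]. Put

$$
\mathbf B_t=\frac{\alpha_t\mathbf I+\gamma_t\mathbf L^{2n}}{\beta_t},\qquad \mathbf K_t=(\mathbf M_t+\mathbf B_t)^{-1}. \tag{4}
$$

Both matrices are positive definite. The signal posterior under these estimates is $\Pi_t=\mathcal N(\boldsymbol\mu_t,\mathbf C_t)$, where

$$
\boldsymbol\mu_t=\mathbf K_t\boldsymbol\Psi^T\mathbf y,\qquad \mathbf C_t=\mathbf K_t/\beta_t. \tag{5}
$$

In [5], the estimates are obtained by applying EM to the marginal likelihood

$$
Z_t(\alpha,\gamma,\beta)=\int_{\mathbb R^N}\Big(\frac{\beta}{2\pi}\Big)^{t/2}e^{-\beta\|\mathbf y-\boldsymbol\Psi\mathbf f\|^2/2}\,p(\mathbf f;\alpha,\gamma)\,d\mathbf f. \tag{6}
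$$

The $\beta$-derivative of the likelihood factor is bounded in $\mathbf f$, locally uniformly in $\beta$. We may therefore differentiate under the integral:

$$
\begin{aligned}
2\,\frac{\partial\ln Z_t}{\partial\beta}(\alpha_t,\gamma_t,\beta_t)
&=\frac t{\beta_t}-\mathbb E_{\mathbf f\sim\Pi_t}\|\mathbf y-\boldsymbol\Psi\mathbf f\|^2\\
&=\frac{t-\operatorname{tr}(\mathbf M_t\mathbf K_t)}{\beta_t}-\|\mathbf y-\boldsymbol\Psi\boldsymbol\mu_t\|^2 .
\end{aligned} \tag{7}
$$

This derivative vanishes at every MML estimate, because $\beta$ ranges over an open interval. It also vanishes at every fixed point of EM, whose M step replaces $\beta_t$ by $t/\mathbb E_{\mathbf f\sim\Pi_t}\|\mathbf y-\boldsymbol\Psi\mathbf f\|^2$.

### 3.2. Sample Selection

The first vertex is arbitrary. Each later vertex is chosen by uncertainty sampling, with ties broken arbitrarily:

$$
s_{t+1}\in\arg\max_{i\in\mathcal V}(\mathbf C_t)_{ii}=\arg\max_{i\in\mathcal V}(\mathbf K_t)_{ii}. \tag{8}
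$$

## 4. Asymptotic Analysis

We consider two conditions on a run of the algorithm.

- **(C1)** The quantity $b_t:=\dfrac{\operatorname{tr}\mathbf B_t}{N}=\dfrac{\operatorname{tr}(\alpha_t\mathbf I+\gamma_t\mathbf L^{2n})}{N\beta_t}$ satisfies $b_t/t\to0$.
- **(C2)** The derivative in Equation (7) is zero for all sufficiently large $t$.

Condition (C1) is exactly the trace condition of [5], and (C2) follows from the MML assumption made there. Thus every run covered by Theorem 2 of [5] satisfies both.

We begin with sample selection, for which no probability is needed.

**Lemma 1.** *On every run satisfying (C1), $m_{i,t}/t\to1/N$ for all $i\in\mathcal V$.*

The proof is in Appendix A. The lemma contains Lemma 1 and Corollaries 1 and 2 of [5], which say that the sampling ratios stay away from zero and the counts diverge.

For $\epsilon>0$, let $\mathcal U_\epsilon=\{\mathbf f:\max_i|f_i-f_i^*|<\epsilon\}$. The posterior is *consistent* at $\mathbf f^*$ if $\Pi_t(\mathcal U_\epsilon^c)\to0$ for every $\epsilon>0$.

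**Theorem 2.** *Almost surely on the event that (C1) and (C2) hold,*

$$
\boldsymbol\mu_t\to\mathbf f^*,\qquad \beta_t\to\beta^*,\qquad t\,\mathbf C_t\to\frac N{\beta^*}\mathbf I, \tag{9}
$$

*and the posterior is consistent at $\mathbf f^*$. In particular, this is the case when EM converges to MML hyperparameters satisfying (C1). The first limit needs only (C1).*

The proof is in Appendix B. The first limit gives Corollary 3 of [5], the consistency of the signal estimate.

The argument in [5] also gives an exponential bound on $\Pi_t(\mathcal U_\epsilon^c)$, although the theorem there does not state it. Such a bound follows at once from Equation (9).

**Corollary 1.** *Almost surely on the event that (C1) and (C2) hold, for every $\epsilon>0$,*

$$
\limsup_{t\to\infty}\frac1t\ln\Pi_t(\mathcal U_\epsilon^c)\le-\frac{\beta^*\epsilon^2}{2N}. \tag{10}
$$

Indeed, $d_t=\|\boldsymbol\mu_t-\mathbf f^*\|$ tends to zero. Once $d_t<\epsilon$, the union bound and the Gaussian tail bound give

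$$
\Pi_t(\mathcal U_\epsilon^c)\le2\sum_{i\in\mathcal V}\exp\Big(-\frac{(\epsilon-d_t)^2}{2(\mathbf C_t)_{ii}}\Big),
$$

and $t(\mathbf C_t)_{ii}\to N/\beta^*$. The exponents obtained in ([5], Appendix D) are below $\frac\delta2\ln(1+\beta^*\epsilon^2)$ for some $\delta<1/N$, and hence below $\beta^*\epsilon^2/(2N)$.

## 5. Conclusions

The consistency theorem of [5] follows from a counting argument and the explicit form of the Gaussian posterior. The trace condition makes the sampling asymptotically uniform and the posterior mean consistent. Adding stationarity in the noise precision makes the posterior covariance decay like $1/t$. No optimality of $\alpha_t$ or $\gamma_t$ is used, so the result also covers EM fixed points that are not global maximizers. As in [5], the trace condition is a hypothesis, and we do not determine when the fitted hyperparameters satisfy it.

## Appendix A. Proof of Lemma 1

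**Proof.** Fix $t$ and write $k_i=(\mathbf K_t)_{ii}>0$. For every vertex $i$,

$$
m_{i,t}\le\frac1{k_i}\le m_{i,t}+(\mathbf B_t)_{ii}. \tag{A1}
$$

For the left inequality, take $\mathbf x=\mathbf K_t\mathbf e_i$. Then $k_i=\mathbf x^T(\mathbf M_t+\mathbf B_t)\mathbf x\ge m_{i,t}x_i^2=m_{i,t}k_i^2$. The right inequality says $1\le(\mathbf K_t)_{ii}(\mathbf K_t^{-1})_{ii}$, which is the Cauchy–Schwarz inequality for $\mathbf K_t^{1/2}\mathbf e_i$ and $\mathbf K_t^{-1/2}\mathbf e_i$.

By Equation (8), the next vertex $s=s_{t+1}$ minimizes $1/k_i$. A minimum is at most an average, so

$$
m_{s,t}\le\frac1{k_s}\le\frac1N\sum_{i\in\mathcal V}\frac1{k_i}\le\frac tN+b_t. \tag{A2}
$$

It follows by induction that, for all $i$ and $t$,

$$
m_{i,t}\le\frac tN+\max_{u\le t}b_u+1. \tag{A3}
$$

Indeed, this holds at $t=1$, and the right side is nondecreasing in $t$. At step $t+1$, the only count that changes is the one bounded in Equation (A2), and it increases by one.

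By (C1), for each $\eta>0$ there is a constant $c$ with $b_u\le c+\eta u$ for all $u$. Hence $\max_{u\le t}b_u=o(t)$, and $\limsup m_{i,t}/t\le1/N$ for every $i$. These $N$ ratios sum to one, so each tends to $1/N$. $\square$

This replaces Appendix C of [5], which adapts an argument of Pronzato [7] for general regression designs. Here each observation measures a single coordinate. The matrix $\mathbf M_t$ is therefore diagonal, and variances can be compared with counts directly.

## Appendix B. Proof of Theorem 2

We use Rajchman's strong law ([13], Theorem 5.1.2): *if $X_1,X_2,\dots$ are uncorrelated, have mean zero and satisfy $\sup_u\mathbb EX_u^2<\infty$, then $t^{-1}\sum_{u\le t}X_u\to0$ almost surely.*

**Proof.** For each $i$, the variables $\mathbb 1\{s_u=i\}\,w_u$ have second moments at most $1/\beta^*$. They are centered and uncorrelated, because $w_u$ is centered and independent of $s_u$ and the past. The strong law applies to them, and also to the i.i.d. variables $w_u^2-1/\beta^*$. Thus, almost surely,

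$$
\frac1t\boldsymbol\Psi^T\mathbf w\to\mathbf 0,\qquad \frac1t\|\mathbf w\|^2\to\frac1{\beta^*}. \tag{A4}
$$

Fix a run satisfying Equation (A4) and (C1). Lemma 1 gives $\mathbf M_t/t\to\mathbf I/N$. Also $\mathbf B_t/t\to\mathbf 0$, since $\mathbf B_t$ is positive definite with trace $o(t)$. Therefore $t\mathbf K_t\to N\mathbf I$, and

$$
\boldsymbol\mu_t=(t\mathbf K_t)\Big(\frac{\mathbf M_t}{t}\mathbf f^*+\frac1t\boldsymbol\Psi^T\mathbf w\Big)\to\mathbf f^*. \tag{A5}
$$

If (C2) holds as well, Equation (7) gives, for all large $t$,

$$
\frac1{\beta_t}\Big(1-\frac{\operatorname{tr}(\mathbf M_t\mathbf K_t)}t\Big)=\frac1t\big\|\mathbf w+\boldsymbol\Psi(\mathbf f^*-\boldsymbol\mu_t)\big\|^2. \tag{A6}
$$

The bracket on the left tends to one, because $\mathbf M_t\mathbf K_t\to\mathbf I$. The right side tends to $1/\beta^*$ by Equation (A4), because $\|\boldsymbol\Psi(\mathbf f^*-\boldsymbol\mu_t)\|\le\sqrt t\,\|\mathbf f^*-\boldsymbol\mu_t\|=o(\sqrt t)$. Hence $\beta_t\to\beta^*$ and $t\mathbf C_t=t\mathbf K_t/\beta_t\to(N/\beta^*)\mathbf I$.

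Finally, Markov's inequality gives, for every $\epsilon>0$,

$$
\Pi_t(\mathcal U_\epsilon^c)\le\frac{\|\boldsymbol\mu_t-\mathbf f^*\|^2+\operatorname{tr}\mathbf C_t}{\epsilon^2}\to0.\qquad\square
$$

This replaces Appendix D of [5], which follows the general method of Petrone et al. [9]. That method requires a likelihood-ratio bound that is uniform over the unbounded set $\mathcal U_\epsilon^c$, whereas the proof above uses only the $N+1$ scalar averages in Equation (A4). Petrone et al. themselves remark that direct computation suffices in a scalar normal example with known variance. Lemma 1 and Equation (7) make it available under adaptive sampling with unknown variance.
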